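\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{A first-order proof of the regret bound for Discounted HEDGE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the regret bound of Raj and Kalyani for HEDGE with exponential
discounting. The algorithm, its tuning and the constants are unchanged, and the ordering condition
on the losses used in the original argument is removed. The predictor is compared with one that sees
each loss vector before choosing its distribution. The only analytic fact used is $1+x\le e^x$.
Neither Hoeffding's lemma nor the tuning lemma of Freund and Schapire is needed, and the discounting
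and the loss update are handled in a single step.
\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor that takes advice from $K$ experts aims to lose little more than the best of them.
The HEDGE algorithm of Freund and Schapire \cite{FS}, which builds on \cite{Vovk} and \cite{LW},
does so with regret $O(\sqrt{N\ln K})$ over $N$ rounds. When the best expert changes with time, it
is natural to discount old losses by a factor $\gamma$ in every round. The number of rounds is then
replaced by the effective horizon $T=1+\gamma+\dots+\gamma^{N-1}$.

Raj and Kalyani \cite{RK} used a discounted form of HEDGE to combine Markov predictors of different
orders. Their main result (Theorem V.4 of \cite{RK}, with the constants obtained in its proof) bounds
the discounted regret by $\sqrt{2T\ln K}+\ln K$. The proof passes through two majorization lemmas,
a bound for a general learning parameter, and the tuning lemma of \cite{FS}. It also assumes that in
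each round the experts with larger weights have smaller losses.

The closest earlier work is that of Chernov and Zhdanov \cite{CZ}. They showed by Jensen's
inequality that discounting preserves an upper bound on a sum of exponentiated regrets. A separate
estimate controls the loss update. Specialized to Discounted HEDGE, their arguments give the theorem
without the ordering condition, and they are the simplest earlier proofs we know. To reach the stated
constant they need a second-order estimate of the exponential, in the form of either Hoeffding's
lemma or the tuning lemma of \cite{FS}.

Exponential weights with discounting also appear in \cite[Section 2.11]{CBL} and
\cite[Section 4.1]{FH}. The calculations there use weights in which all losses are discounted to one
fixed final round, and these differ from the weights considered here. Discounted regret bounds for
other algorithms have been obtained from fixed share (see \cite{CGLS}), from regularized leaders
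(see \cite{ZBY}) and from strongly adaptive regret (see \cite{YYZ}).

Our observation is that first-order estimates already give the exact bound of \cite{RK}, provided
they are made at the weights that follow each update. A predictor using these weights has regret at
most $\ln K/\ln(1/\beta)$, whatever the discount, where $\beta$ is the learning parameter. Its
probabilities are within a factor $1/\beta$ of those actually played. Adding the two errors gives the
theorem.

The ingredients have well-known origins. Comparison with a predictor that looks one round ahead, with
the cost controlled by a ratio of probabilities, is the ``be the leader'' method of Kalai and Vempala
\cite{KV}, which goes back to Hannan \cite{Hannan}. It is also standard for regularized leaders,
including undiscounted HEDGE (see \cite{SS}). Our invariant has the same form as that of \cite{CZ},
and the cancellation that preserves it is a version of the Blackwell condition
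(see \cite[Section 2.1]{CBL}). The contribution is the way these are combined. The bound itself is
not new.

Section \ref{sec:problem} fixes the notation and Section \ref{sec:alg} recalls the algorithm.
Section \ref{sec:regret} contains the whole proof, and Section \ref{sec:compare} compares it with the
earlier ones. The two appendices are not used in the proof.

\section{Problem Formulation}\label{sec:problem}

There are $K\ge2$ experts, since with one expert the regret is zero. In round $n$ the predictor
chooses a probability vector $\mathbf p[n]$ over the experts, and then a loss vector
$\mathbf l[n]\in[0,1]^K$ is revealed. Their coordinates are written $p^{(k)}[n]$ and $l^{(k)}[n]$.
For a discount factor $\gamma\in(0,1]$, the losses of expert $k$ and of the predictor after $N$
rounds are
\begin{align}\label{eq:losses}
  L_{k,N}=\sum_{n=1}^N\gamma^{N-n}\,l^{(k)}[n],
  \qquad
  L_N=\sum_{n=1}^N\gamma^{N-n}\,\mathbf p[n]\cdot\mathbf l[n].
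\end{align}
These are the definitions of \cite{RK}. For $N\ge1$, the regret (or net loss) and the effective
horizon are
\begin{align*}
  R_N=L_N-\min_k L_{k,N},
  \qquad
  T=\sum_{n=1}^N\gamma^{N-n}=
  \begin{cases}
    \dfrac{1-\gamma^N}{1-\gamma}, & \gamma<1,\\[2mm]
    N, & \gamma=1.
  \end{cases}
\end{align*}
The loss vectors are arbitrary. In particular, they may come from the Prediction by Partial Matching
experts of \cite{RK}, whose construction plays no part in the regret bound.

\section{Adaptive Prediction}\label{sec:alg}

Algorithm \ref{alg:hedge} is the weighting rule of \cite[Algorithm 2]{RK}.

\begin{algorithm}[!h]
\caption{Discounted HEDGE}\label{alg:hedge}
\begin{algorithmic}[1]
  \State \textbf{Parameters:} $\beta\in(0,1)$, $\gamma\in(0,1]$
  \State Give every expert the same initial weight $w_k[1]=W>0$
  \For{$n=1,2,\ldots$}
    \State Play $p^{(k)}[n]=w_k[n]^\gamma\big/\sum_j w_j[n]^\gamma$
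    \State Observe $\mathbf l[n]$ and set $w_k[n+1]=w_k[n]^\gamma\,\beta^{l^{(k)}[n]}$
  \EndFor
\end{algorithmic}
\end{algorithm}

Define $\varepsilon>0$ and $\eta>0$ by
\begin{align*}
  1/\beta=1+\varepsilon=e^{\eta}.
\end{align*}
Since $L_{k,n}=\gamma L_{k,n-1}+l^{(k)}[n]$, the weights are
$w_k[n+1]=W^{\gamma^n}e^{-\eta L_{k,n}}$. Normalizing them gives the \emph{look-ahead distribution}
$\mathbf q[n]$, which can therefore be written in two ways:
\begin{align}\label{eq:q}
  q^{(k)}[n]
  =\frac{p^{(k)}[n]\,\beta^{l^{(k)}[n]}}{\sum_j p^{(j)}[n]\,\beta^{l^{(j)}[n]}}
  =\frac{e^{-\eta L_{k,n}}}{\sum_j e^{-\eta L_{j,n}}}.
\end{align}
It depends on $\mathbf l[n]$ and serves only in the analysis. Its discounted loss is given by
$Q_0=0$ and $Q_n=\gamma Q_{n-1}+\mathbf q[n]\cdot\mathbf l[n]$.

\section{Regret Upper Bound}\label{sec:regret}

We first compare the predictor with the look-ahead distribution, and then compare the look-ahead
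distribution with the experts.

\begin{lemma}\label{lem:close}
$L_N\le Q_N+\varepsilon T/2$.
\end{lemma}
\begin{proof}
Fix a round $n$ and omit it from the notation. By \eqref{eq:q}, $q^{(k)}/p^{(k)}$ is a ratio of two
numbers in $[\beta,1]$, so it differs from $1$ by at most $(1-\beta)/\beta=\varepsilon$. Both
$\mathbf p$ and $\mathbf q$ sum to one, and hence
\begin{align*}
  (\mathbf p-\mathbf q)\cdot\mathbf l
  =\sum_k\bigl(p^{(k)}-q^{(k)}\bigr)\bigl(l^{(k)}-\tfrac12\bigr)
  \le\sum_k\varepsilon p^{(k)}\cdot\tfrac12=\frac{\varepsilon}{2}.
\end{align*}
Multiply by $\gamma^{N-n}$ and sum over $n$.
\end{proof}

\begin{lemma}\label{lem:ahead}
$Q_N\le L_{k,N}+(\ln K)/\eta$ for every expert $k$.
\end{lemma}
\begin{proof}
It suffices to show that $\sum_k e^{\eta(Q_n-L_{k,n})}\le K$ for all $n$, since each term is then at
most $K$. Equality holds at $n=0$. For the induction step, put $a_k=\eta(Q_n-L_{k,n})$ and
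$b_k=\eta(Q_{n-1}-L_{k,n-1})$. The numbers
\begin{align*}
  a_k-\gamma b_k=\eta\bigl(\mathbf q[n]\cdot\mathbf l[n]-l^{(k)}[n]\bigr)
\end{align*}
have mean zero under $\mathbf q[n]$, and $q^{(k)}[n]$ is proportional to $e^{a_k}$ by \eqref{eq:q}.
Thus $\sum_k e^{a_k}(a_k-\gamma b_k)=0$. Using this and then $1+x\le e^x$, we get
\begin{align}\label{eq:step}
  \sum_k e^{a_k}
  =\sum_k e^{a_k}\Bigl[\gamma\,(1+b_k-a_k)+(1-\gamma)(1-a_k)\Bigr]
  \le\gamma\sum_k e^{b_k}+(1-\gamma)K.
\end{align}
The right side is at most $K$ by the induction hypothesis.
\end{proof}

\begin{theorem}[Theorem V.4 of \cite{RK}]\label{thm:main}
Run Algorithm \ref{alg:hedge} with $\beta=1\big/\bigl(1+\sqrt{2\ln K/T}\bigr)$. Then, for every
sequence of loss vectors in $[0,1]^K$,
\begin{align}\label{eq:main}
  L_N\le\min_k L_{k,N}+\sqrt{2T\ln K}+\ln K.
\end{align}
\end{theorem}
\begin{proof}
From $1-\eta\le e^{-\eta}=\beta$ we have $1/\eta\le1/(1-\beta)=1/\varepsilon+1$. The two lemmas
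now give
\begin{align*}
  R_N\le\frac{\varepsilon T}{2}+\frac{\ln K}{\varepsilon}+\ln K.
\end{align*}
With $\varepsilon=\sqrt{2\ln K/T}$, each of the first two terms equals $\frac12\sqrt{2T\ln K}$.
\end{proof}

\begin{corollary}
With this $\beta$, $R_N\le(1+\sqrt2)\sqrt{T\ln K}$. Since $T\le N$, the net loss is
$O(\sqrt{N\ln K})$ with an absolute constant.
\end{corollary}
\begin{proof}
If $\ln K\le T$, use $\ln K\le\sqrt{T\ln K}$ in \eqref{eq:main}. Otherwise
$R_N\le T\le\sqrt{T\ln K}$.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

Two proofs of Theorem \ref{thm:main} can be extracted from \cite{CZ}. Both treat the discounting by
Jensen's inequality for $x\mapsto x^\gamma$, and then treat the loss update separately.

The first follows \cite[Theorem 1]{CZ}. As in \cite{FS}, it bounds the update by Bernoulli's
inequality $\beta^l\le1-(1-\beta)l$ followed by $1+x\le e^x$. The result is the intermediate bound
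of \cite[Lemma V.3]{RK},
\begin{align}\label{eq:general}
  L_N\le\frac{\ln(1/\beta)\,L_{k,N}+\ln K}{1-\beta}.
\end{align}
One then passes to \eqref{eq:main} by the tuning lemma \cite[Lemma 4]{FS}, which rests on the
further inequality $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$. The first-order estimate
$\ln(1/\beta)\le\varepsilon$ is not enough at this point, as it multiplies the leading term of
\eqref{eq:main} by $3/2$.

The second follows \cite[Theorem 2]{CZ} with a constant learning rate. It bounds the update by
Hoeffding's lemma, which states that $\ln\mathbb E e^{-\eta X}\le-\eta\,\mathbb EX+\eta^2/8$ for a
random variable $X\in[0,1]$. This gives $R_N\le(\ln K)/\eta+\eta T/8$, and \eqref{eq:main} follows
from $1-\beta\le\eta\le\varepsilon$.

Table \ref{tab:compare} lists what each proof uses in addition to $1+x\le e^x$, which all of them
need.

\begin{table}[!h]
\centering
\begin{tabular}{l l l l}
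\hline\hline
Proof & Discounting & Loss update & Choice of $\beta$\\
\hline
\cite{RK} & majorization, ordered losses & Bernoulli's inequality & tuning lemma\\
\cite[Theorem 1]{CZ} with \cite{FS} & Jensen's inequality & Bernoulli's inequality & tuning lemma\\
\cite[Theorem 2]{CZ}, constant rate & Jensen's inequality & Hoeffding's lemma & none\\
Section \ref{sec:regret} & none & $\beta\le\beta^l\le1$ & none\\
\hline\hline
\end{tabular}
\caption{Facts used in addition to $1+x\le e^x$}
\label{tab:compare}
\end{table}

The proofs from \cite{CZ} are about as short as ours if their auxiliary lemmas are taken for granted.
The simplification is that Section \ref{sec:regret} is complete without those lemmas. The convexity
used separately in \cite{CZ} for the discounting and for the update enters in the one line
\eqref{eq:step}, and the second-order estimate is replaced by subtracting $\frac12$ from the losses
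in Lemma \ref{lem:close}. Hoeffding's lemma does give a better constant than the theorem asserts,
and we do not claim that improvement.

\section{Concluding Remarks}

We proved the regret bound for Discounted HEDGE, with its original tuning and constants, for all
losses in $[0,1]$ and all $\gamma\in(0,1]$. The two hypotheses have separate roles. The range of the
losses is used in Lemma \ref{lem:close}, whose estimate for a single round does not involve $\gamma$.
Lemma \ref{lem:ahead} holds for arbitrary real losses, and requires only that $\gamma$ and
$1-\gamma$ be nonnegative.

\section*{A. Proof of the Bound for General $\beta$}

Our proof bypasses \eqref{eq:general}. For completeness we show that Lemma \ref{lem:ahead} also
yields this bound, for every $\beta\in(0,1)$ and with no ordering condition.

\begin{proof}
The induction step in Lemma \ref{lem:ahead} concerns a single round. The lemma therefore remains
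true if the discount factor in the recursions for $L_{k,n}$ and $Q_n$ varies in $(0,1]$ from step to
step, with $\mathbf q$ defined by the last expression in \eqref{eq:q}.

Divide each round $n$ into $m$ steps with loss vector $\mathbf l[n]/m$. Use discount $\gamma$ in the
first of these steps and $1$ in the others. The totals of the experts at the end of each round are
unchanged. In step $i$ of round $n$, the look-ahead probability of expert $k$ is
\begin{align*}
  \frac{p^{(k)}[n]\,\beta^{\,i\,l^{(k)}[n]/m}}{\sum_j p^{(j)}[n]\,\beta^{\,i\,l^{(j)}[n]/m}}
  \ge\beta^{i/m}\,p^{(k)}[n].
\end{align*}
The losses are nonnegative, so the lemma applied to the $mN$ steps gives
\begin{align*}
  \Bigl(\frac1m\sum_{i=1}^m\beta^{i/m}\Bigr)L_N\le L_{k,N}+\frac{\ln K}{\eta}.
\end{align*}
As $m\to\infty$, the factor in parentheses tends to $\int_0^1\beta^s\,ds=(1-\beta)/\eta$.
Multiplying by $\eta/(1-\beta)$ gives \eqref{eq:general}.
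\end{proof}

\section*{B. Validity of the Ordering Condition}

The ordering condition in \cite{RK} is a real restriction. Take $K=2$, $\gamma<1$,
$\mathbf l[1]=(0,1)$ and $\mathbf l[2]=(1,0)$. The weights entering round $2$ are proportional to
$(1,\beta)$, so the heavier expert has the larger loss in that round. The conclusion of
\cite[Lemma V.2]{RK} for the exponents $\gamma^2$ and $\gamma$ would read
\begin{align*}
  \frac{1}{1+\beta^{\gamma^2}}\ge\frac{1}{1+\beta^{\gamma}},
\end{align*}
which fails because $\beta^{\gamma^2}>\beta^\gamma$. Theorem \ref{thm:main} and \eqref{eq:general},
as proved here, cover such sequences.

\end{document}
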